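# How Many Independent Samples Does an Image Contain About Its Neighbors? Minimax Rates for Spatial Prediction Without Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ image with correlation range $r$ is worth about $n^2/r^2$ independent samples for classifying a pixel of an unrelated scene. In mapping, however, the pixel to be classified lies in the same scene, at some distance $g\le r$ from the labels. We determine the minimax excess risk of this problem. Inside a gap in the labels, the effective sample size is $\Theta(n^2/g^2)$. Beyond the edge of the labeled image, it is $\Theta(n^2/(g\min\{r,n\}))$. If the field is isotropic, the second value improves to $n^2/g^2$, up to a logarithm and below an explicit capacity threshold, so extrapolation is as easy as interpolation. These results include $r=\infty$, where no mixing or ergodicity is assumed and empirical risk minimization can be inconsistent. We also find the rates when unlabeled imagery is withheld, and prove an optimal oracle inequality for choosing among arbitrary learning algorithms without estimating a variogram.

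## I. Introduction

A land cover map is made by labeling part of a scene and classifying the rest. Spatial correlation affects this task in two ways. It makes the labels redundant, and it makes them informative about nearby unlabeled pixels. Young [1] quantified the first effect. For a class of VC dimension $d$, the minimax excess risk at an independent test pixel is $r\sqrt d/n$ up to logarithms. This guarantee disappears as $r$ approaches the image size. It leaves open how much of the loss the second effect recovers.

The question underlies the disagreement over spatial cross-validation [2], [3]. Milà et al. [4] and Linnenbrink et al. [5] argue from simulations that validation should reproduce the distances at which a model will be used, rather than enforce independence. Theory for spatial prediction and validation typically assumes a Gaussian model [6], Lipschitz dependence on location [7], local regularity under infill sampling [8], or independent blocks [9]. Stationarity alone is known to suffice for universal sequential prediction along a scan of an image [10], and it gives next-symbol rates for Markov chains without a spectral gap [11]. None of these results gives the minimax risk of classification at a prescribed distance from the labels.

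We determine that risk. Write $\bar r=\min\{r,n\}$ and $L=\min\{\log|\mathcal H|,\ d\log(n/g)\}$ for a hypothesis class $\mathcal H$. Our upper bounds, up to universal constants, are as follows.

| Target and field | Unlabeled imagery available | Imagery withheld |
|---|---|---|
| In a gap, stationary | $\sqrt d\,g/n$ | $\sqrt d\,g/n$ |
| Beyond an edge, stationary | $\sqrt{d\bar rg}/n$ | $\sqrt{L\bar rg}/n+L\bar r^2/n^2$ |
| Beyond an edge, isotropic | $\sqrt L\,g/n+L\bar r^{1/2}g^{3/2}/n^2$ | $\sqrt L\,g/n+L\bar r^{3/2}g^{1/2}/n^2$ |

Lower bounds show that every exponent of $n$, $\bar r$ and $g$ is sharp. At $g=r$ all entries give the rate of [1], up to logarithms. The main result is the last row. Its first term is the rate for a grid of independent labels with spacing $g$, although the field may be correlated across the whole image and all labels lie on one side of the target.

Several ingredients are borrowed. Using stationarity to turn a sequential predictor into a single-site predictor is an established device [11], [12], and it yields the first two rows with imagery quickly. Our weighting rule is a variant of that of Steinhardt and Liang [13], and the use of a negative second-order term to stack two such rules follows [14]. Our curved scan is a convexly separated sequence in the spirit of [15]. Lemma 2 is a discrete form of the smoothing property of the Radon transform. The new step is to combine the curved scan with this smoothing, which cancels the range from the leading term.

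## II. Setup

Let $Z_s=(X_s,Y_s)$, $s\in\mathbb R^2$, be a random field of features $X_s\in\mathcal X$ and labels $Y_s\in\{0,1\}$. We assume that its finite-dimensional laws depend measurably on the sites. Pixel lattices are treated in Section V-A.

**Definition 1 (Symmetry and range).** The field is *stationary* if its law is invariant under translations, and *isotropic* if it is invariant under translations and rotations. It has *range* $r$ if its restrictions to any two sets at distance at least $r$ are independent. Range $r=\infty$ imposes no condition.

For strictly stationary lattice fields, the $\beta$-mixing condition of [1] with trivial alignment already forces a finite range, by a theorem of Bradley [16].

Let $\mathcal H$ be a countable class of binary classifiers with VC dimension $1\le d<\infty$. Put $\ell(h,s)=\mathbf 1[h(X_s)\ne Y_s]$ and $R(h)=\mathbb E\,\ell(h,0)$. Throughout, $0<g\le\min\{r,n/4\}$. The target is the origin, and the labeled region $S$ is one of
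$$S_{\rm gap}=[-\tfrac n2,\tfrac n2]^2\setminus(-g,g)^2,\qquad S_{\rm edge}=[g,g+n]\times[-\tfrac n2,\tfrac n2].$$

**Definition 2 (Minimax excess risk).** A learner is a randomized rule that reads finitely many labels in $S$ and finitely many features anywhere, and outputs $\hat Y\in\{0,1\}$. Set
$$\mathcal E=\inf_{\rm learners}\ \sup_{\rm fields}\ \Big\{P(\hat Y\ne Y_0)-\inf_{h\in\mathcal H}R(h)\Big\}.$$
We write $\mathcal E_{\rm gap}$ and $\mathcal E_{\rm edge}$ for the two regions and stationary fields of range $r$. We write $\mathcal E_{\rm iso}$ for $S_{\rm edge}$ and isotropic fields of range $r$. A superscript, as in $\mathcal E^-$, means that imagery is withheld: features may be read only in $S\cup\{0\}$.

With $N$ independent samples the minimax excess risk has order $\sqrt{d/N}$, so we call $d/\mathcal E^2$ the effective sample size. The constant $C$ and the constants hidden in $\lesssim,\gtrsim,\asymp$ are universal. Note that $d\lesssim L$. By Sauer's lemma, $\mathcal H$ induces at most $e^{CL}$ patterns on $O(n^2/g^2)$ sites.

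## III. Upper Bound

Without mixing, the risks $R(h)$ cannot be estimated, so the proof cannot go through uniform convergence. We instead scan a set of sites and predict each label from earlier ones. The scan is placed so that the target is a uniformly random one of its sites and all earlier sites lie in $S$. By symmetry, the error at the target equals the average error of the scan.

Isotropy helps twice. A curved scan has order $(\bar r/g)^{3/2}$ rounds, against $\bar r/g$ for a straight one. In addition, the loss in each round can be anticipated with mean square error of order $(g/\bar r)^{1/2}$. Together these gains give the factor $(\bar r/g)^2$ that separates $n^2/g^2$ from $n^2/\bar r^2$.

The *allowed motions* are translations for stationary fields, and compositions of translations and rotations for isotropic fields. A set $V$ is *visible* from $s$ if an allowed motion sends $s$ to $0$ and $V$ into $S$. A *sweep* is a finite sequence of pairs of finite sets $(V_t,B_t)$ such that:

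- the union of all the sets has diameter at most $\bar r/4$;
- the batches $B_t$ have a common size $m\ge1$, and $V_{t+1}\supseteq V_t\cup B_t$;
- $V_t$ is visible from every site of $B_t$.

Let $M=1+\lfloor n/(8r)\rfloor^2\asymp n^2/\bar r^2$. Take $M$ independent copies of the field, each carrying a sweep with batch size $m$. The sweeps may be random, independently of the fields. A *forecaster* goes through the batches of some or all copies in order. To predict the label at $s\in B_t$, it may use $X_s$, the data on $V_t$, and the data on the sweeps of all other copies. If imagery is available, it may also use all features on the current sweep.

**Lemma 1 (Transfer).** *For every forecaster there is a learner whose error probability, on every field under consideration, equals the forecaster's expected average error.*

*Proof.* Condition on the sweeps. Choose uniformly one of the forecaster's predictions, say for $s\in B_t$ in copy $j$. Move the $j$th sweep so that $s$ goes to $0$ and $V_t$ into $S$. It then lies within distance $\bar r/4$ of the origin.

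If $M>1$, then $r\le n/8$. The square $[n/4,n/2]\times[0,n/4]\subset S$ contains $M-1$ cells of side $2r$ with disjoint interiors. Translate each remaining sweep so that one of its sites is the center of its own cell. The $M$ sweeps are now at mutual distance at least $r$.

The data on the moved sweeps therefore have the same joint law as in the forecaster's game, whichever prediction was chosen. Everything that prediction uses is available to the learner, who outputs it. Average over the choice. ∎

A *row pair* $(A,B)$ is a congruent copy of $B=\{(0,ig):0\le i<m\}$ and $A=B+(g,0)$.

**Lemma 2 (Parallel rows).** *Let $f$ be a real field with constant mean, variance $\sigma^2$, and a measurable covariance that depends only on distance. For every row pair,*
$$\mathbb E\Big(\frac1m\sum_{s\in B}f(s)-\frac1m\sum_{s\in A}f(s)\Big)^2\le\frac{12\sigma^2}{m}.$$

*Proof.* Rescale so that $g=1$. By the theorems of Schoenberg and Crum (see [17]), the covariance at lag $s$ has the form
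$$\sigma_0^2\,\mathbf 1[s=0]+\int_{[0,\infty)} J_0(\omega|s|)\,\nu(d\omega),$$
where $\nu\ge0$ has mass $\sigma^2-\sigma_0^2$. The first term contributes $2\sigma_0^2/m$.

Let $\Phi(x)=|\sum_{j=0}^{m-1}e^{ijx}|^2$. Its integral over any interval of length $2\pi$ is $2\pi m$. Since $J_0(\omega|s|)$ is the average of plane waves over directions, frequency $\omega$ contributes
$$\frac{2}{\pi m^2}\int_0^{\pi/2}\Phi(\omega\sin\theta)\,|1-e^{i\omega\cos\theta}|^2\,d\theta\le\frac{2}{\pi m^2}\int_0^\omega\Phi(x)\phi(x)\,dx,$$
where $\phi(x)=\min\{2,\,4/\sqrt{\omega^2-x^2}\}$. Here we substituted $x=\omega\sin\theta$ and used $|1-e^{iy}|^2/y\le\min\{2,4/y\}$ for $y>0$.

The function $\phi$ is nondecreasing, and $\int_0^\omega\phi\le2\pi$. Cut $[0,\omega]$ into intervals of length $2\pi$ starting from the right, the last possibly shorter. On the rightmost interval $\phi\le2$. On each other interval, $\phi$ is at most its mean over the next interval to the right. Hence $\int_0^\omega\Phi\phi\le2\pi m(2+1)$, and frequency $\omega$ contributes at most $12/m$. ∎

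**Lemma 3 (Weighting with hints).** *Let $F$ be a finite set of experts. Hints $a_t(f)$ are revealed before round $t$. Losses $\ell_t(f)$ and a number $c_t$ are revealed after it. Suppose that $\delta_t(f)=\ell_t(f)-a_t(f)-c_t$ lies in $[-2,2]$. For $0<\eta\le1/8$, define probabilities*
$$p_t(f)\propto\exp\Big(-\eta a_t(f)-\eta\sum_{t'<t}\big[\ell_{t'}(f)+2\eta\,\delta_{t'}(f)^2\big]\Big).$$
*Then for every nonempty $G\subseteq F$,*
$$\sum_t\big\langle p_t,\ \ell_t+\tfrac\eta2\delta_t^2\big\rangle\le\frac1{|G|}\sum_{f\in G}\sum_t\big[\ell_t(f)+2\eta\,\delta_t(f)^2\big]+\frac1\eta\log\frac{|F|}{|G|}.$$

*Proof.* Let $w_t(f)=\exp(-\eta\sum_{t'\le t}[\ell_{t'}(f)+2\eta\delta_{t'}(f)^2])$ and $W_t=\sum_fw_t(f)$. Then
$$\frac{W_t}{W_{t-1}}=\frac{e^{-\eta c_t}\langle p_t,e^{-\eta\delta_t-2\eta^2\delta_t^2}\rangle}{\langle p_t,e^{\eta a_t}\rangle}.$$
For $|x|\le1/4$ we have $e^{-x-2x^2}\le1-x-x^2/2$. This follows from $e^{-y-y^2}\le1-y$ for $|y|\le1/2$, with $y=x+x^2/2$. Apply it in the numerator and Jensen's inequality in the denominator to get
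$$W_t/W_{t-1}\le\exp\big(-\eta\langle p_t,\ell_t+\tfrac\eta2\delta_t^2\rangle\big).$$
Finally, $W_0=|F|$, and the last $W_t$ is at least $|G|$ times the geometric mean of $w_t$ over $G$. Multiply over $t$ and take logarithms. ∎

**Lemma 4 (Curved sweep).** *Let $\rho=\bar r/24\ge g$. There are row pairs $(A_t,B_t)$ in the disc of radius $3\rho$, arranged in $J\asymp\rho/g$ rings of $I\asymp\sqrt{\rho/g}$ pairs each, with row size $m\asymp\sqrt{\rho/g}$, that have the following property. When $S=S_{\rm edge}$ and rotations are allowed, the union of $A_t$, all other pairs of the same ring, and all earlier rings is visible from each site of $B_t$.*

*Proof.* Let $e_\theta=(\cos\theta,\sin\theta)$ and $w=\sqrt{g\rho}$. Use the radii $\rho_j=\rho+2gj\in[\rho,2\rho]$ in increasing order, and the angles $\theta\in[0,1]$ that are multiples of $4\sqrt{g/\rho}$. For $t=(j,\theta)$ put
$$B_t=\{\rho_je_\theta+ig\,e_\theta^\perp:\ i\in\mathbb Z,\ 0\le ig\le w\},\qquad A_t=B_t-ge_\theta .$$
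Sites of ring $j$ have norm at most $\sqrt{\rho_j^2+w^2}\le\rho_j+g/2\le3\rho$.

Every $s\in B_t$ has $\langle s,e_\theta\rangle=\rho_j$. We claim that every site $p$ in the stated union has $\langle p,e_\theta\rangle\le\rho_j-g$. For $A_t$ there is equality, and for earlier rings the claim follows from the norm bound. For another pair in the same ring, write the angular difference as $\alpha=x\sqrt{g/\rho}\le1$, where $x\ge4$. Then
$$\langle p,e_\theta\rangle\le\rho_j\cos\alpha+w\alpha\le\rho_j-g(x^2/3-x)\le\rho_j-g .$$

Now move $s$ to $0$ and turn $e_\theta$ to $(-1,0)$. The image of $p$ has first coordinate at least $g$ and norm at most $6\rho\le n/4$, so it lies in $S_{\rm edge}$. ∎

Ordering the pairs ring by ring gives a sweep, in which $V_t$ consists of $A_t$ and all earlier pairs. For a classifier $h$, let $\ell_t(h)$ and $a_t(h)$ be its average losses on $B_t$ and $A_t$, and let $\Delta_t(h)=\ell_t(h)-a_t(h)$. For fixed $h$ and an isotropic field, Lemma 2 gives
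$$\mathbb E\,\Delta_t(h)^2\le3/m.\tag{1}$$

**Theorem 1 (Upper bound).** *For every $g\le r\le\infty$,*
$$\mathcal E_{\rm gap}\le\mathcal E^-_{\rm gap}\lesssim\frac{\sqrt d\,g}{n},\qquad\mathcal E_{\rm edge}\lesssim\frac{\sqrt{d\bar rg}}{n},\qquad\mathcal E_{\rm iso}\lesssim\frac{\sqrt L\,g}{n}+\frac{L\,\bar r^{1/2}g^{3/2}}{n^2}.$$

*Proof.* For the first two bounds we use the following standard result. Given in advance a set of binary sequences of length $N$ with VC dimension at most $d$, a randomized sequential forecaster can predict any binary sequence with at most $C\sqrt{dN}$ more expected mistakes than the best member of the set. Indeed, the minimax regret equals the Rademacher average of the set [18, Ch. 8], which is at most $C\sqrt{dN}$.

*Gap.* Use the points of $g\mathbb Z^2\cap[0,\bar r/8]^2$ as singleton batches, in any order. From each point all the others are visible, so no further imagery is needed. The $M$ copies give $N\gtrsim n^2/g^2$ rounds, and Lemma 1 gives excess risk at most $C\sqrt{d/N}$.

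*Edge.* Use the singleton batches $(-tg,0)$ for integers $0\le t\le\bar r/(4g)$. Now $N\gtrsim n^2/(\bar rg)$, and the same argument applies.

*Isotropic edge.* If $\bar r<24g$, the preceding bound suffices. Otherwise use Lemma 4 on all $M$ copies. The number of rounds $N=MJI$ satisfies
$$N\asymp\frac{n^2}{\bar r^{1/2}g^{3/2}},\qquad mN\asymp\frac{n^2}{g^2}.$$
Take as experts the at most $e^{CL}$ patterns of $\mathcal H$ on all the sites. The hints $a_t$ are available because $A_t\subseteq V_t$. Predict with an expert drawn from the distribution $p_t$ of Lemma 3, with $c_t=0$.

Fix $h\in\mathcal H$ and let $G$ consist of its pattern. Only the hint errors of this fixed $h$ appear on the right side of Lemma 3. By (1), the expected average error is at most
$$R(h)+\frac{6\eta}{m}+\frac{CL}{\eta N}.$$
With $\eta=\min\{1/8,\sqrt{Lm/N}\}$, the last two terms are $\lesssim\sqrt{L/(mN)}+L/N$. Apply Lemma 1 and take the infimum over $h$. ∎

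The first term of the isotropic bound dominates when $L\le n^2/(\bar rg)$. Up to a logarithm, this is the whole range in which the stationary edge bound is nontrivial.

**Remark 1 (Ordinary training fails).** Let $\mathcal H$ consist of the two constant classifiers. Draw independent uniform angles $\theta,\varphi$. Given these, let the labels be independent with
$$P(Y_s=1)=\tfrac12+\tfrac12\cos(6\langle e_\theta,s\rangle/n+\varphi).$$
This field is isotropic, and both classifiers have risk $1/2$. Fix $g$ and let $n\to\infty$. The mean of $2Y_s-1$ over the integer sites of $S_{\rm edge}$ tends in probability to a positive multiple of $\cos(3\cos\theta+\varphi)$, because $\sin x/x>0$ for $|x|\le3$. The error of empirical risk minimization at the origin therefore tends to $\frac12-J_0(3)/\pi\approx0.58$. Theorem 1 achieves $\frac12+O(g/n)$.

## IV. Lower Bound

A learner that exploits local correlation can beat every fixed classifier, so a hard field must rule this out. We scatter objects that are too narrow to cover the target and also reach the labels. This adapts the super-pixel construction of [1], with Poisson placement replacing the latent grid. A second construction uses large discs that occasionally cover the target while just missing the labeled image.

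**Theorem 2 (Minimax lower bound).** *For every class of VC dimension $d$,*
$$\mathcal E_{\rm gap},\ \mathcal E_{\rm iso}\gtrsim\min\Big\{1,\frac{\sqrt d\,g}{n}\Big\},\qquad\mathcal E_{\rm edge}\gtrsim\min\Big\{1,\frac{\sqrt{d\bar rg}}{n}\Big\}.$$
*For the class of parities on $\{0,1\}^d$, which has $L\asymp d$, we also have*
$$\mathcal E_{\rm iso}\gtrsim\min\{1,\ d\,\bar r^{1/2}g^{3/2}/n^2\}.$$

*Proof.*

*Step 1: Construction.* For $\mathcal E_{\rm gap}$ and $\mathcal E_{\rm iso}$, let the grain $\Gamma$ be a disc of radius $g/4$. For $\mathcal E_{\rm edge}$, let $\Gamma=[-g/4,g/4]\times[-\bar r/4,\bar r/4]$. In each case, no translate of $\Gamma$ contains $0$ and meets $S$.

Let $z_1,\dots,z_d$ be shattered, and fix $c\in\{0,1\}^d$ and $0<\gamma\le1/4$. Place grains at the points of a Poisson process of intensity $1/|\Gamma|$. Independently, give each grain a uniform type $j\in\{1,\dots,d\}$ and a label that equals $c_j$ with probability $\frac12+\gamma$.

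A site covered by exactly one grain receives the feature $z_j$ and the label of that grain. Every other site $s$ receives the feature $z_1$ and the label $\xi_s$. Here $\xi_s$ indicates that an independent Gaussian white noise has positive integral over the disc of radius $g/4$ about $s$.

The field is stationary and has range $r$. It is isotropic when $\Gamma$ is a disc. A classifier with $h(z_j)=c_j$ for all $j$ has risk $\frac12-\gamma/e$.

*Step 2: Testing.* Draw $c$ uniformly. Reveal all grain positions and types, the labels of the grains that meet $S$, and $\xi$ on $S$. This determines everything the learner can read.

If the origin is not covered exactly once, then $Y_0$ is an independent fair bit. Otherwise, let $j$ be the type of the covering grain. Its label has not been revealed, so the conditional error is $\frac12-\gamma+2\gamma P(\hat Y\ne c_j)$.

Let $N_j$ count the grains of type $j$ that meet $S$. These counts are independent of the grains covering $0$, and $\mathbb EN_j\le4n^2/(d|\Gamma|)$. The two label laws have Kullback–Leibler divergence at most $16\gamma^2$. By the inequalities of Pinsker and Jensen,
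$$P(\hat Y\ne c_j)\ge\tfrac12\big(1-\gamma\sqrt{8\,\mathbb EN_j}\big)\ge\tfrac14\quad\text{for}\quad\gamma=\min\Big\{\frac14,\frac{\sqrt{d|\Gamma|}}{12n}\Big\}.$$
The excess risk, averaged over $c$, is thus at least $\gamma/(2e)$. This proves the first display.

*Step 3: Parities.* Take $d$ independent Poisson processes of discs of radius $\rho=\bar r/4$, each with intensity $n^{-2}$. Let the $j$th coordinate of $X_s$ be the parity of the number of discs of type $j$ that cover $s$. Put $Y_s=\langle c,X_s\rangle\bmod2$. This field is isotropic, has range $r$, and has $\inf_hR(h)=0$.

Let $E_j$ be the event that exactly one disc of type $j$ covers $0$ and none meets $S$. A disc covers $0$ and misses $S$ whenever its center lies in the cap $\{|x|\le\rho,\ x_1<g-\rho\}$. With $v=\min\{g,\rho\}\ge g/4$, this cap contains a triangle of area at least $v^{3/2}\rho^{1/2}$. The centers of discs that meet $S\cup\{0\}$ occupy area at most $5n^2$. Hence
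$$P(E_j)\gtrsim\bar r^{1/2}g^{3/2}/n^2 .$$
On $E_j$, flipping $c_j$ flips $Y_0$ and changes nothing the learner can read. For uniform $c$, the error is therefore at least $\frac12P(\bigcup_jE_j)$. The events $E_j$ are independent, and the claim follows. ∎

Thus, after capping at one, the gap and stationary edge bounds are sharp up to constants for every class. The isotropic bound is sharp up to constants for parities. For every class with $L\le n^2/(\bar rg)$, it is sharp up to a factor $\sqrt{\log(n/g)}$.

## V. Extensions to Non-Ideal Settings

### A. Pixel Lattices

For integer $g$, the gap and stationary edge learners can be run on $\mathbb Z^2$. Placing the distant sweeps on lattice sites changes $M$ by at most a constant factor.

The curved sweep does not lie on the lattice. If an isotropic field is observed only on $\mathbb Z^2$, use instead
$$B_t=\{(-tg,ig):0\le i<m\},\qquad A_t=B_t+(g,0),\qquad0\le t<m=\lfloor\bar r/(8g)\rfloor .$$
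If $m=0$, use the stationary learner. This sweep needs only translations, and (1) still holds. With $N=Mm$, the proof of Theorem 1 gives excess risk
$$\lesssim\frac{\sqrt L\,g}{n}+\frac{L\bar rg}{n^2}.$$
The first term dominates when $L\le n^2/\bar r^2$. Up to a logarithm, this covers every case in which the bound of [1] is informative.

### B. Withheld Imagery

So far the edge learners have used unlabeled features to reduce $\mathcal H$ to a finite list. Without these features the exponents change.

Recall that $\mathcal H$ has *infinite Littlestone dimension* if, for every $D$, there are features $z_i=z_i(c_0,\dots,c_{i-1})$, $0\le i\le D$, such that each bit string $c$ is realized by some $h\in\mathcal H$ with $h(z_i)=c_i$ for all $i$. Thresholds and linear classifiers are examples.

**Theorem 3 (Upper bound without imagery).**
$$\mathcal E^-_{\rm edge}\lesssim\frac{\sqrt{L\bar rg}}{n}+\frac{L\bar r^2}{n^2},\qquad\mathcal E^-_{\rm iso}\lesssim\frac{\sqrt L\,g}{n}+\frac{L\,\bar r^{3/2}g^{1/2}}{n^2}.$$

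*Proof.* We build a coarse list of classifiers from distant data. In the isotropic case we then refine it on each ring. Throughout, a pattern is represented by its first classifier in a fixed enumeration of $\mathcal H$.

*Step 1: A coarse list.* Let $k=\lceil M/3\rceil$. Forecast on $k$ copies and keep $2k-2$ others as auxiliary data. Let $\mathcal B$ consist of the representatives of the patterns on the auxiliary sweeps, so that $\log|\mathcal B|\lesssim L$.

Fix $h\in\mathcal H$, with representative $b^*\in\mathcal B$. The auxiliary copies contain $2k-2$ independent pixels. The standard expected error bound for consistent classifiers [19] gives, for a fresh feature $X$,
$$P\big(b^*(X)\ne h(X)\big)\lesssim L/k.\tag{2}$$
For $k=1$ this is trivial.

For $\mathcal E^-_{\rm edge}$, apply Lemma 3 to $\mathcal B$ on the singleton edge sweep, with $a_t=c_t=0$ and $N\asymp n^2/(\bar rg)$ rounds. Optimizing $\eta$ gives excess risk $\lesssim\sqrt{L/N}+L/k$, as claimed. This also proves the isotropic bound when $\bar r/g$ is bounded. We may therefore assume that Lemma 4 applies with $I\ge2$, and use its sweep from now on.

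*Step 2: Probes.* Put $u=\lfloor I/2\rfloor$. In each ring of each copy, draw $u$ *probe* sites independently and uniformly from its $2Im$ sites. In each forecasting ring, retain $u$ row pairs that contain no probe, and predict only their batches. By Lemma 4, the probes of the current ring can be included in $V_t$.

Fix a forecasting ring. The probes of the corresponding ring in the auxiliary copies form $2k-2$ blocks. Insert the probes of the current ring as a further block, at a uniformly random position $\tau\in\{k,\dots,2k-1\}$. Given $\tau$, the $2k-1$ blocks, together with the features on their rings, are i.i.d.

Let $F$ consist of the representatives of the patterns on these blocks. Let $F_i(b)$ be the set of members of $F$ that agree with $b$ on the first $i$ blocks. For each $b\in\mathcal B$, run Lemma 3 over the $u$ rounds of this ring, with experts $F_{\tau-1}(b)$, $\eta=1/8$ and $c_t=\Delta_t(b)$. Call this the *refinement* of $b$. Write $\tilde\ell_t(b)$, $\tilde a_t(b)$ and $\tilde\Delta_t(b)$ for its $p_t$-averages of $\ell_t$, $a_t$ and $\Delta_t$.

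*Step 3: Cost of one ring.* We have $F_{\tau-1}(b^*)=F_{\tau-1}(h)$. Take $G=F_\tau(h)$. Averaging over $\tau$ gives a telescoping sum, so
$$\mathbb E\log\frac{|F_{\tau-1}(h)|}{|F_\tau(h)|}\le\frac{\mathbb E\log|F|}{k}\lesssim\frac Lk.\tag{3}$$

Let $e_i(f)$ be the fraction of sites in the ring of block $i$ on which $f\ne h$. Condition on $\tau$ and on all features. A pattern with $\sum_{i\le\tau}e_i(f)\ge x$ agrees with $h$ on the first $\tau$ blocks with probability at most $e^{-ux}$. A union bound over the at most $e^{CL}$ patterns on these rings gives
$$\mathbb E\max_{f\in G}\sum_{i\le\tau}e_i(f)\lesssim L/u .$$
The set $G$ is unchanged when the first $\tau$ blocks are permuted, and $\tau\ge k$. So the average of $e_\tau(f)$ over $G$ has expectation $\lesssim L/(ku)$. Since $I\le3u$, summing over the retained rounds gives
$$\mathbb E\,\frac1{|G|}\sum_{f\in G}\sum_t\big(|\ell_t(f)-\ell_t(h)|+|a_t(f)-a_t(h)|\big)\lesssim\frac Lk.\tag{4}$$

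Given the auxiliary copies, $\ell(h,s)-\ell(b^*,s)$ is an isotropic field. Its second moment is the probability that $h$ and $b^*$ disagree. By Lemma 2, (2) and $u\lesssim m$,
$$\mathbb E\sum_t\big(\Delta_t(h)-\Delta_t(b^*)\big)^2\lesssim\frac Lk.\tag{5}$$

Finally, $(\Delta_t(f)-\Delta_t(b^*))^2\le4|\Delta_t(f)-\Delta_t(h)|+2(\Delta_t(h)-\Delta_t(b^*))^2$. Substitute (3)–(5) into Lemma 3 and apply Jensen's inequality on its left side:
$$\mathbb E\sum_t\Big[\tilde\ell_t(b^*)+\tfrac1{16}\big(\tilde\Delta_t(b^*)-\Delta_t(b^*)\big)^2\Big]\le uR(h)+\frac{CL}{k}.\tag{6}$$

*Step 4: Combining the refinements.* Run Lemma 3 once more, over all $N=kJu$ rounds. The experts are the refinements of the $b\in\mathcal B$, with losses $\tilde\ell_t(b)$, hints $\tilde a_t(b)$, $c_t=0$ and $\eta\le1/64$. The second-order term for $b^*$ satisfies
$$2\eta\,\tilde\Delta_t(b^*)^2\le\tfrac1{16}\big(\tilde\Delta_t(b^*)-\Delta_t(b^*)\big)^2+4\eta\,\Delta_t(b^*)^2 .$$
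The first part is absorbed by (6). The second has expectation at most $12\eta/m$, by (1) applied conditionally on the auxiliary copies. The expected average error is thus at most
$$R(h)+\frac{CL}{ku}+\frac{12\eta}{m}+\frac{CL}{\eta N}.$$
Here $mN\asymp n^2/g^2$ and $N\ge ku\asymp n^2/(\bar r^{3/2}g^{1/2})$. Take $\eta=\min\{1/64,\sqrt{Lm/N}\}$ and apply Lemma 1. ∎

**Theorem 4 (Lower bound without imagery).** *If $\mathcal H$ has infinite Littlestone dimension, then*
$$\mathcal E^-_{\rm edge}\gtrsim\bar r^2/n^2,\qquad\mathcal E^-_{\rm iso}\gtrsim\bar r^{3/2}g^{1/2}/n^2.$$

*Proof.* Put $\rho=\bar r/4$, and place grains at Poisson centers $x$ of intensity $n^{-2}$. Each grain assigns a depth to the sites $s$ that it covers.

- For the stationary bound, the grain is $x+[-\rho,\rho]^2$ and the depth is $1+\lfloor(x_1+\rho-s_1)/g\rfloor$.
- For the isotropic bound, the grain is the disc of radius $\rho$ about $x$ and the depth is $1+\lfloor2(\rho-|s-x|)/g\rfloor$.

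Let $i(s)$ be the largest depth assigned to $s$, or $0$ if $s$ is uncovered. Depths are bounded, so we can set $Z_s=(z_{i(s)},c_{i(s)})$ for a sufficiently long bit string $c$. Each $c$ gives a field with the required symmetry, range $r$, and $\inf_hR(h)=0$.

Draw $c$ uniformly. Suppose that $i(0)>i(s)$ for all $s\in S$. Then, given the grains, the learner's data depend only on $c_0,\dots,c_{i(0)-1}$, and it errs with probability $1/2$. This situation occurs whenever exactly one grain meets $S\cup\{0\}$ and its center lies in the following set $\Omega$.

For squares, take $\Omega=[-\rho,\rho]^2$. For discs, take
$$\Omega=\{x:\ -\rho/2\le x_1\le-\rho/4,\ |x_2|\le\sqrt{g\rho}/4\}.$$
For such $x$ we have $|x|\le\rho$ and $|x|\le|x_1|+g/8$, whereas $|s-x|\ge|x_1|+g$ on $S$. In both cases the event has probability at least $e^{-5}|\Omega|/n^2$, which proves the theorem. ∎

Together with Theorem 2, this shows that Theorem 3 is sharp up to logarithms for every fixed class of finite VC dimension and infinite Littlestone dimension. Consider linear classifiers beyond an edge, with $r=\infty$. Without imagery, they cannot be learned uniformly over stationary fields, and they have rate $\sqrt{g/n}$ over isotropic fields, up to logarithms. Imagery improves these two rates to $\sqrt{g/n}$ and $g/n$.

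## VI. Implications for Spatial Cross-Validation

We now allow arbitrary algorithms, trained on the same scene. Fix a finite template $T$ within distance $n/100$ of the origin. An algorithm is a measurable map from labeled data indexed by $T$ to classifiers. For a rigid motion $\psi$, let $\hat h^\psi$ be its output on $(Z_{\psi(p)})_{p\in T}$. The loss field of a trained classifier need not be isotropic, but a random placement of the training tile restores (1).

**Lemma 5 (Random placement).** *Let the field be isotropic. Independently of it, let $\psi$ be a uniform rotation followed by an independent shift, uniform in a disc of radius $v$. If a row pair lies within distance $\lambda v$ of the center of that disc, then the difference $\Delta$ between the average losses on its two rows satisfies*
$$\mathbb E\,\Delta(\hat h^\psi)^2\le12(\lambda+1)^2/m .$$

*Proof.* By stationarity we may center the disc at $0$. Let $f(s)=\ell(\hat h^{\rm id},s)$ for $|s|\le(\lambda+1)v$, and $f(s)=0$ elsewhere.

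The field $Z\circ\psi$ has the law of $Z$ and is independent of $\psi$. Hence $\Delta(\hat h^\psi)$ has the law of $\sum_i\epsilon_if(Qs_i+x)$. Here the $s_i$ are the sites of the pair, $\epsilon_i=\pm1/m$, $Q$ is a uniform rotation, $x$ is uniform in the disc, and $f,Q,x$ are independent. Extending the integral over $x$ to the whole plane gives
$$\mathbb E\,\Delta(\hat h^\psi)^2\le\sum_{i,j}\epsilon_i\epsilon_j\,\kappa(s_j-s_i),\qquad\kappa(s)=\frac1{\pi v^2}\int_{\mathbb R^2}\mathbb E\,[f(x)f(x+Qs)]\,dx .$$
The function $\kappa$ is measurable, radial and positive definite, with $\kappa(0)\le(\lambda+1)^2$. Apply Lemma 2 to a centered Gaussian field with covariance $\kappa$. ∎

**Corollary 1 (Model selection without a range).** *Given any $K\ge2$ algorithms, there are a random placement $\psi$ of the template inside $S_{\rm edge}$, independent of the field, and a randomized selection $\hat\imath$ using only data in $S_{\rm edge}$, such that for every isotropic field*
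$$P\big(\hat h^\psi_{\hat\imath}(X_0)\ne Y_0\big)\le\min_{i\le K}P\big(\hat h_i^\psi(X_0)\ne Y_0\big)+C\Big[\frac gn\sqrt{\log K}+\Big(\frac gn\Big)^{3/2}\log K\Big].$$
*The remainder, capped at one, is optimal up to a constant.*

*Proof.* Use one copy of the curved sweep, with $\rho=n/24$. We may assume $g\le\rho/2$, since otherwise the bound is trivial. Place the template as in Lemma 5, in the disc of radius $v=\rho/4$ about the center of the rings. It lies within distance $\rho/2\le\rho_j-g$ of that center, so by the proof of Lemma 4 it can be added to every $V_t$.

Run Lemma 3 on the $K$ trained classifiers. Repeat the calculation of Theorem 1, with $\log K$ in place of $L$ and Lemma 5 ($\lambda=12$) in place of (1). Lemma 1 carries the tile into $S_{\rm edge}$. It identifies the expected average error of the forecaster, and that of each trained classifier, with the corresponding error at the origin.

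For optimality, let the algorithms output the fixed parities on $\lfloor\log_2K\rfloor$ bits, and apply Theorem 2. ∎

The rule in Corollary 1 scores the models on rows that advance toward the target, and uses a final row at distance $g$ to anticipate the next loss. It requires no independence between training, validation and target sites. This supports the proposal of [4], [5] that, for prediction within a scene, validation should be scaled to the prediction distance.

## VII. Discussion

The count $n^2/r^2$ of [1] remains the right one for population accuracy and for transfer to an independent scene. Our results concern the error made in the scene at hand. The strong correlation that prevents a learner from finding the best population classifier also tells it which classifier works nearby. In gaps, and at the edges of isotropic scenes, this second effect offsets the first in the leading term.

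The guarantees hold in expectation, and we have not optimized constants or run experiments. The learners enumerate patterns of $\mathcal H$ and need not be efficient, although the rule of Corollary 1 takes time linear in $K$. The general edge learners use an upper bound on $r$. None is needed in gaps, or for isotropic fields with imagery when $L\le n/g$.

We have not determined whether the logarithm in $L$ is necessary, or the exact dependence on $d$ in Theorem 3. Targets beyond a corner of the labeled region, where the curved sweep does not fit, also remain open.

## VIII. Conclusion

The effective sample size of an image depends on where its labels are used. At distance $g$ within the correlation range, it is $n^2/g^2$ for interpolation and $n^2/(\bar rg)$ for extrapolation. Isotropy restores $n^2/g^2$ for extrapolation, up to a logarithm, for classes below the capacity threshold. None of these guarantees requires the field to mix.
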